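# A Logarithmic Threshold for Inference on Linear Functionals in Mis-specified Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When kernel ridge regression (KRR) is mis-specified, it estimates a pseudo true function $f_\lambda$. We determine the order of the smallest regularization $\lambda$ that permits inference on linear functionals of $f_\lambda$ with the usual standard errors. Suppose that the kernel is bounded by one, the residuals are bounded, the effective dimension is at most $D$, $\lambda\to0$, and $n\lambda\to\infty$. KRR needs $n\lambda$ to be at least of order $D$ in the worst case. We show that an average of shuffled stochastic gradient passes gives nominal intervals for nondegenerate functionals once $n\lambda\ge c\log D$ with $c>1/4$. Conversely, suppose that $n\lambda\le c\log D$ with $c<1/16$ and that the kernel has $D\le n$ nearly orthogonal points. Then every valid interval for a certain group average is, in the worst case, longer than the standard error by a power of $D$. For the indicator kernel, with bounded outcomes and $\lambda D\to0$, the constant $1/16$ is exact.

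## 1 Introduction and related work

We study inference on the population minimizer $f_\lambda$ of the kernel ridge regression objective. This pseudo true function is defined whether or not the regression function lies in the reproducing kernel Hilbert space (RKHS). It is therefore a natural target when the regressors are preferences or sequences, for which smoothness assumptions are hard to defend.

Singh and Vijaykumar (2023, Corollary 3) show that their anti-symmetric bootstrap remains valid for $f_\lambda$ under mis-specification. A researcher would like to take $\lambda$ small, so that $f_\lambda$ is close to the regression function. When the eigenvalues decay as $s^{-\beta}$, their guarantees require at least $\lambda\gg n^{-\beta/(\beta+1)}$. We ask how far this requirement can be relaxed, by any procedure.

We consider finitely many linear functionals of $f_\lambda$, such as point values and group averages. We assume a bounded kernel, bounded residuals, and effective dimension at most $D$. Under polynomial decay, the requirement above reads $n\lambda\gg D$. We first show that its exponent cannot be improved for intervals of the usual length centered at KRR.

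Our main result is that the limit for arbitrary procedures is $n\lambda\asymp\log D$. Below $\frac1{16}\log D$, we construct distributions under which a group average of $f_\lambda$ lies polynomially many standard errors from zero, and yet no test can determine its sign. The construction applies to the preference and sequence kernels of Singh and Vijaykumar once there are $C\log n$ schools or periods. Above $\frac14\log D$, a simple estimator gives nominal coverage at the usual length, for every bounded kernel and all functionals with nondegenerate variance. Under polynomial decay, the smallest feasible regularization thus has order $(\log n)/n$.

For categorical regressors with bounded outcomes and $\lambda D\to0$, we prove that $1/16$ is the exact constant and find the exact exponent of the loss below it. For general kernels, we do not close the factor of four between the two constants.

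Other results on kernel inference target the regression function under smoothness conditions. Tuo and Zou (2024) treat linear functionals of KRR. Cheng, Chen and Lin (2026) allow the regression function to lie outside the RKHS, under source and embedding conditions. We impose no such conditions. We know of no earlier lower bound on the regularization needed for inference on $f_\lambda$.

The closest upper bounds concern unpenalized linear projections in $d$ dimensions. Least squares permits inference for $d$ up to about $n^{1/2}$ (Kuchibhotla, Rinaldo and Wasserman, 2020). Bias corrections reach about $n^{2/3}$ (Chang, Kuchibhotla and Rinaldo, 2023; Lin et al., 2024). Higher order influence functions reach $n$ divided by a power of $\log n$ (Liu et al., 2017). These works assume a well conditioned Gram matrix, whose role is played here by the penalty. For the ridge target, we show that one logarithm is necessary and sufficient.

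Our proofs adapt several known ideas. The upper bound uses iterate averaging (Polyak and Juditsky, 1992; Jain et al., 2018) and the expansion of Aguech, Moulines and Priouret (2000), as applied by Bach and Moulines (2013). As in Liu et al. (2017) and Kong and Valiant (2018), we estimate a polynomial in the covariance by a U-statistic. Our step is to combine a stability bound with a U-statistic bound, which controls a polynomial of degree nearly $n$. The lower bound uses Poisson mixtures, as in the estimation of functionals on large alphabets (Wu and Yang, 2016; Orlitsky, Suresh and Wu, 2016; Zeng et al., 2024). Its extremal function is modeled on the complex analytic constructions of Polyanskiy and Wu (2019).

Section 2 states the model. Section 3 gives the procedure and the upper and lower bounds. Section 4 gives the exact constant for categorical data, and Section 5 concludes. The appendices contain the proofs.

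## 2 Model and assumptions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of a separable RKHS $H$ on a space $S$. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. The sample average is $\mathbb E_n$. The symbol $\lesssim$ hides constants that depend at most on parameters declared fixed. In limits, the kernel, the distribution, the functionals, $\lambda$ and $D$ may vary with $n$.

### 2.1 Previous work: The pseudo true function

We observe $n$ i.i.d. copies of $(X,Y)\sim P$. The kernel satisfies $k(x,x)\le1$, and $k_x=k(x,\cdot)$. Define
$$T=\mathbb E(k_X\otimes k_X),\qquad T_\lambda=T+\lambda,\qquad f_\lambda=T_\lambda^{-1}\mathbb E(Yk_X),\qquad \Lambda=n\lambda .$$
The KRR estimator $\hat f$ replaces $\mathbb E$ by $\mathbb E_n$. The residual and the influence function are
$$\xi=Y-f_\lambda(X),\qquad U=T_\lambda^{-1}\zeta,\qquad\text{where }\zeta=\xi k_X-\lambda f_\lambda .$$
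The first order condition gives $\mathbb E\zeta=0$. Singh and Vijaykumar approximate $\hat f-f_\lambda$ by $\mathbb E_nU$ and bootstrap the latter.

### 2.2 Main assumption: Bounded residuals and effective dimension

**Assumption 1.** Almost surely $|\xi|\le M$, and $\operatorname{tr}(TT_\lambda^{-1})\le D$.

In limits, $M$ is fixed. The first condition follows from the bounds on the noise and on the approximation error that Singh and Vijaykumar impose under mis-specification. The second always holds with $D=1/\lambda$. If the eigenvalues satisfy $\nu_s(T)\lesssim s^{-\beta}$ with $\beta>1$, it holds with $D\asymp\lambda^{-1/\beta}$.

### 2.3 Goal: Nominal intervals of oracle length

The target is $\langle u,f_\lambda\rangle$ for a given nonrandom $u\in H$. Taking $u=k_x$ gives a point value, and taking $u=|G|^{-1}\sum_{x\in G}k_x$ gives the average over a group $G$. Define
$$\sigma^2(u)=\frac{\operatorname{Var}\langle u,U\rangle}{n},\qquad \tau^2(u)=\frac{\langle u,T_\lambda^{-1}u\rangle}{n}.$$
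We call $\sigma(u)$ the oracle standard error. Since $\mathbb E(\zeta\otimes\zeta)\preceq M^2T$,
$$\sigma(u)\le M\tau(u)\le M\|u\|\Lambda^{-1/2}.\tag{1}$$

**Definition 1 (Asymptotic linearity).** An estimator $\check f$ is asymptotically linear over a class of distributions if $\langle u,\check f-f_\lambda-\mathbb E_nU\rangle=o_p\{\tau(u)\}$ along every sequence of nonzero $u$ and of distributions in the class.

**Definition 2 (Nondegeneracy).** A sequence of nonzero $u$ is nondegenerate if $\sigma(u)/\tau(u)$ is bounded away from zero.

For example, fix $k$ and $P$ with $\operatorname{Var}(Y|X)$ bounded below, and let $u=\mathbb E\{\omega(X)k_X\}\ne0$ for a square integrable weight $\omega$. Then $n\tau^2(u)\le\mathbb E\omega^2$, while $n\sigma^2(u)\gtrsim\langle u,Tu\rangle>0$ for $\lambda\le1$. Hence $u$ is nondegenerate.

## 3 Inference with little regularization

We begin with the limit of KRR itself. The indicator kernel is $k(x,x')=1\{x=x'\}$ on a countable set.

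**Proposition 1 (The limit of KRR).**

(a) Under Assumption 1 with $\Lambda\ge1$,
$$\mathbb E|\langle u,\hat f-f_\lambda-\mathbb E_nU\rangle|\le M\tau(u)\sqrt{6D/\Lambda}.$$

(b) Fix $\beta>1$. Take the indicator kernel on $\mathbb N$, $\mathbb P(X=x)\propto x^{-\beta}$, and $Y=1+\varepsilon$ for an independent random sign $\varepsilon$. Suppose $n^{-1}\ll\lambda\ll n^{-\beta/(\beta+1)}$. There are group averages $u$ for which every interval centered at $\langle u,\hat f\rangle$ with length $O_p\{\tau(u)\}$ has coverage tending to zero. This includes the anti-symmetric bootstrap interval for $\langle u,f_\lambda\rangle$.

The failure comes from inverting the sample covariance, which biases $\hat f$ as an estimator of $f_\lambda$.

### 3.1 This work: Averaging shuffled passes

One pass of stochastic gradient descent is unbiased for population gradient descent, because the objective is quadratic. A large step size makes the mean converge quickly to $f_\lambda$ but inflates the variance. Averaging over orderings of the same data removes the excess variance and preserves the mean.

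**Algorithm 1 (Shuffled passes).** Given a step size $z\in[1,2)$ and a number of passes $B$:

1. Set $\ell=\lceil1/\lambda\rceil$ and $m=n-\ell$. Let $g_0$ be KRR on the first $\ell$ observations.
2. Put the other $m$ observations in uniformly random order. For $t=1,\dots,m$, set
$$g_t=(1-z\lambda)g_{t-1}+z\{Y_t-g_{t-1}(X_t)\}k_{X_t}.$$
Record the average of the last $\ell$ iterates.
3. Run step 2 with $B$ independent orderings. Let $\check f$ be the average of the results.

Given the kernel matrix, each pass takes $O(n^2)$ operations. For critical values, we run the bootstrap of Singh and Vijaykumar on a small held out sample.

**Algorithm 2 (Simultaneous intervals).** Given $u_1,\dots,u_J$ and a level $\alpha$:

1. Hold out $n_1=\lceil n/\sqrt\Lambda\rceil$ observations, and let $\hat T_1$ be their empirical version of $T$. Compute $\check f$ from the other observations.
2. Draw $q\sim N(0,I-\mathbf 1\mathbf 1^\top/n_1)$. Summing over the held out sample, set
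$$\mathfrak B=n_1^{-1/2}(\hat T_1+\lambda)^{-1}\sum_iq_i\{Y_i-\check f(X_i)\}k_{X_i}.$$
3. Set $\hat\sigma_j^2=\mathbb E_q\langle u_j,\mathfrak B\rangle^2/n$. Let $\hat t$ be the conditional $(1-\alpha)$-quantile of $\max_j|\langle u_j,\mathfrak B\rangle|/(\sqrt n\hat\sigma_j)$.
4. Report the intervals $\langle u_j,\check f\rangle\pm\hat t\hat\sigma_j$.

### 3.2 Main result: A logarithmic threshold

We say that $k$ has $D$ *nearly orthogonal points* if $S$ contains at least $D$ points with $k(x,x)=1$ and $|k(x,x')|\le n^{-3}$ for $x\ne x'$.

**Example 1 (Sequences and preferences).** Let $k(x,x')=e^{-N(x,x')}$, where $N$ is the Hamming distance between binary sequences of length at least $C\log n$. The Gilbert–Varshamov bound gives $n$ sequences at mutual distance at least $3\log n$, and these are nearly orthogonal. Encoding the bits by disjoint adjacent transpositions gives the same conclusion for Kendall's distance between rankings of twice as many schools. The indicator kernel on $\mathbb N$ and the Gaussian kernel on $\mathbb R$ also qualify.

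**Theorem 1 (Lower bound).** Fix $c<1/16$ and $0<\gamma<\frac12-2\sqrt c$. Suppose that $D\to\infty$, $D\le n$, the kernel has $D$ nearly orthogonal points, and
$$1\le n\lambda\le c\log D .$$
There are a group average $u$ and a family $\mathcal P$ of distributions with the following properties.

(a) Every $P\in\mathcal P$ satisfies Assumption 1 with $M=3$, and has $|Y|\le2$, $\operatorname{Var}(Y|X)=1$, and $\sigma(u)\ge\tau(u)/4$.

(b) Every estimator $\hat\vartheta$ satisfies
$$\sup_{P\in\mathcal P}\mathbb P\{|\hat\vartheta-\langle u,f_\lambda\rangle|\ge D^\gamma\tau(u)\}\ge\tfrac12-o(1).$$

(c) If an interval has coverage at least $1-\alpha$ throughout $\mathcal P$, then under some $P\in\mathcal P$ its length is at least $D^\gamma\tau(u)$ with probability at least $1-2\alpha-o(1)$.

**Theorem 2 (Upper bound).** Suppose that Assumption 1 holds, $\lambda\le(2-z)/4$, and $\Lambda\ge8$. For every $u\in H$, Algorithm 1 satisfies
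$$\mathbb E\langle u,\check f-f_\lambda-\mathbb E_nU\rangle^2\le C(z)M^2\tau^2(u)\left\{\frac1\Lambda+\frac\Lambda B+\Lambda^2De^{-2z\Lambda}\right\}.$$

The effective dimension appears only in the last term, where it is multiplied by a factor exponentially small in $n\lambda$.

**Corollary 1 (Nominal coverage).** Fix $c>1/4$, $z\in[1,2)$ with $z>1/(2c)$, and $J$. Suppose that Assumption 1 holds, $\lambda\to0$, $\Lambda\to\infty$, $B/\Lambda\to\infty$, and
$$n\lambda\ge c\log D .$$
Then $\check f$ is asymptotically linear. If $u_1,\dots,u_J$ are nondegenerate, Algorithm 2 has simultaneous coverage tending to $1-\alpha$, and $\hat\sigma_j/\sigma(u_j)\to1$ in probability.

**Remark 1 (The source of the difficulty).** If the law of $X$ were known, then $T_\lambda^{-1}\mathbb E_n(Yk_X)$ would be unbiased for $f_\lambda$. For bounded $Y$, its standard error would be $O\{\tau(u)\}$ at every $\lambda$. Theorem 1 therefore measures the cost of not knowing the distribution of the regressors.

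### 3.3 Leading cases

**Corollary 2 (Polynomial decay).** Fix $\beta>1$.

(a) Suppose that $|\xi|\le M$, $\nu_s(T)\lesssim s^{-\beta}$, $\lambda\to0$, and $n\lambda\ge c\log n$ for a fixed $c>1/(4\beta)$. Then the conclusions of Corollary 1 hold for fixed $z$ close enough to $2$ and $B\gg\Lambda$.

(b) Suppose that $1\le n\lambda\le c\log n$ for a fixed $c<1/(16\beta)$. For the indicator kernel on $\mathbb N$, there are a group average and a family of distributions with $\nu_s(T)\asymp s^{-\beta}$, $|Y|\le2$, $|\xi|\le2$, and $\sigma(u)\ge\tau(u)/4$, for which parts (b) and (c) of Theorem 1 hold with a positive power of $n$ in place of $D^\gamma$.

In the family of part (b), $|\mathbb E(Y|X=x)-f_\lambda(x)|\le1$ for every $x$ and every $\lambda$. It thus satisfies the mis-specification condition of Singh and Vijaykumar.

**Example 2 (Linear ridge regression).** Let $X\in\mathbb R^d$ with $\|X\|^2\le d$ and $d\to\infty$. The target is a linear functional of the minimizer of $\mathbb E(Y-b^\top X)^2+\|b\|^2$. This is our model with $k(x,x')=x^\top x'/d$, $\lambda=1/d$, and $D=d$. With bounded residuals, nondegenerate functionals admit nominal intervals of oracle length when $n\ge cd\log d$ with $c>1/4$. In the worst case they do not when $d\le n\le cd\log d$ with $c<1/16$.

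## 4 The exact constant for categorical data

For the indicator kernel, KRR shrinks each cell mean toward zero. A different shrinkage rule attains the lower bound. It is built from the same Bessel function as the hard distributions, and is defined in Appendix D.

**Theorem 3 (Categorical data).** Consider the indicator kernel. Suppose that Assumption 1 holds with a known $D\ge2$, that $|Y|\le M$, and that $\Lambda\to\infty$ and $\lambda D\to0$. There is an estimator $f^\dagger$ with the following properties.

(a) If $n\lambda\ge c\log D$ for a fixed $c>1/16$, then the conclusions of Corollary 1 hold with $f^\dagger$ in place of $\check f$.

(b) If $n\lambda/\log D\to c\in(0,1/16)$, then $\langle u,f^\dagger-f_\lambda\rangle=o_p\{D^\gamma\tau(u)\}$ for every fixed $\gamma>\frac12-2\sqrt c$ and every sequence of nonzero $u$.

Neither the constant nor the exponent in Theorem 1 can therefore be improved for this kernel. Table 1 collects the thresholds.

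**Table 1.** Inference at oracle length when $\nu_s(T)\asymp s^{-\beta}$, under the conditions of the results above.

| Procedure | Sufficient | Fails in the worst case |
|---|---|---|
| KRR | $\lambda\gg n^{-\beta/(\beta+1)}$ | $\lambda\ll n^{-\beta/(\beta+1)}$ |
| Best, over all bounded kernels | $\lambda\ge(1+\epsilon)\frac{\log n}{4\beta n}$ | $\lambda\le(1-\epsilon)\frac{\log n}{16\beta n}$ |
| Best, for the indicator kernel | $\lambda\ge(1+\epsilon)\frac{\log n}{16\beta n}$ | $\lambda\le(1-\epsilon)\frac{\log n}{16\beta n}$ |

## 5 Discussion: Robustness and regularization

For linear functionals of the pseudo true function, the requirement $n\lambda\gg D$ is a limitation of KRR, while a requirement of order $\log D$ applies to every procedure. Two questions remain open. One is whether $1/16$ can be attained for every bounded kernel. The other concerns bands over all of $S$, which our second moment bounds do not provide.

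# Appendix

Appendix A proves Theorem 1 and Corollary 2(b). Appendix B proves Proposition 1. Appendix C proves Theorem 2 and Corollaries 1 and 2(a). Appendix D proves Theorem 3.

Throughout, $\psi=T_\lambda^{-1}u$, so that
$$\mathbb E\psi(X)^2+\lambda\|\psi\|^2=n\tau^2(u).\tag{2}$$
For the indicator kernel, write $p_x=\mathbb P(X=x)$ and $\mu_x=\mathbb E(Y|X=x)$. The eigenvalues of $T$ are then the $p_x$, and $f_\lambda(x)=\mu_xp_x/(p_x+\lambda)$.

## A Lower bound

**Overview.** We draw the cell probabilities at random and let the expected sign of each cell mean oscillate with its probability. Sampling smooths out this oscillation more than the ridge weight $p/(p+\lambda)$ does.

We use two standard facts about the Bessel function $J_0$. It satisfies $|J_0|\le1$ on $\mathbb R$, and
$$\int_0^\infty e^{-w\theta}J_0(2\sqrt{a\theta})\,d\theta=w^{-1}e^{-a/w}\qquad(a>0,\ \operatorname{Re}w>0).$$

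**Proposition A.1 (Two priors).** Consider the indicator kernel, a set $G$ of $d$ cells, and a distribution $Q$ on the other cells. Put $L=\log d$. Fix $c<1/16$ and $0<\gamma<\frac12-2\sqrt c$. Suppose $d\to\infty$, $dL=o(n)$, and $1\le\Lambda\le cL$.

For large $n$, there are priors $\Pi_+$ and $\Pi_-$ on distributions with $Y=\mu_X+\varepsilon$, where $|\mu_x|\le1$ and $\varepsilon$ is an independent random sign, such that:

(i) the total variation distance between the mixtures $\int P^n\,d\Pi_\pm$ tends to zero;

(ii) $\Pi_\pm$-almost surely, $\pm d^{-1/2}\sum_{x\in G}f_\lambda(x)\ge d^\gamma$;

(iii) almost surely, $p_x\le2L^2/n$ on $G$, the law of $X$ off $G$ is $Q$ times a number in $[\frac12,1]$, and
$$\sum_{x\in G}\frac1{p_x+\lambda}\le14\sum_{x\in G}\frac{p_x}{(p_x+\lambda)^2}.$$

*Proof.* It suffices to obtain (ii) and (iii) with prior probability tending to one. Conditioning on that event changes each mixture by $o(1)$ in total variation.

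**1. Construction.** Put $a=L+2\log L$, $\varphi(\theta)=J_0(2\sqrt{a\theta})$, and $n'=n+n^{2/3}$. Under $\Pi_\pm$, independently for $x\in G$, draw $\theta_x$ from the exponential distribution with mean $L$. Then draw $\mu_x\in\{-1,1\}$ with
$$\mathbb E(\mu_x|\theta_x)=\mp\varphi(\theta_x).$$
Set $\mu_x=0$ off $G$. The law of $X$ is the measure $\sum_{x\in G}\theta_x\delta_x+(n'-dL)Q$ divided by its total mass $V$. Note that $V=n'+O_p(\sqrt dL)=n'+o_p(n^{2/3})$. For $\operatorname{Re}t>-1/L$,
$$F(t):=\mathbb E\{e^{-t\theta}\varphi(\theta)\}=\frac1{1+Lt}\exp\Big(-\frac a{t+1/L}\Big).$$

**2. The mixtures are close.** Give the statistician a Poisson($V$) number of draws from $P$, together with all the $\mu_x$. With probability tending to one there are at least $n$ draws. It is therefore enough to prove (i) for this experiment.

Given the parameters, the cell counts $N_x$, $x\in G$, are independent Poisson($\theta_x$) variables. The draws off $G$ have a fixed intensity. Hence the data can be generated from the i.i.d. pairs $(N_x,\mu_x)_{x\in G}$ by a randomization that is the same under both priors.

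Under $\Pi_\pm$, a pair equals $(j,\mu)$ with probability $(b_j\mp\mu c_j)/2$, where
$$b_j=\frac{L^j}{(L+1)^{j+1}},\qquad c_j=\mathbb E\Big\{\frac{e^{-\theta}\theta^j}{j!}\varphi(\theta)\Big\}.$$
Its $\chi^2$ divergence from the reference law $b_j/2$ is $\chi^2=\sum_jc_j^2/b_j$.

Put $r^2=1+1/L$. Since $|c_j|\le b_j$, we have $\sum_jc_jw^j=F(1-w)$ for $|w|<r^2$. Parseval's identity gives
$$\chi^2=(L+1)\sum_jc_j^2r^{2j}\le(L+1)\max_{|w|=r}|F(1-w)|^2 .$$
For $t=1-w$ with $|w|=r$, the point $t+1/L=r^2-w$ lies on the circle with diameter $[r^2-r,r^2+r]$. Its modulus is at least $r^2-r\ge1/(2L)$. Its reciprocal lies on the circle with diameter $[(r^2+r)^{-1},(r^2-r)^{-1}]$, and so has real part at least $1/(2r^2)$. Therefore
$$\chi^2\le4(L+1)e^{-a/r^2}\lesssim Le^{-a}=\frac1{dL}.$$
Each product law has divergence $(1+\chi^2)^d-1\to0$ from the product reference law. This proves (i).

**3. The targets are far apart.** Put $\Lambda'=n'\lambda$. For $x\in G$, we have $f_\lambda(x)=\mu_x\theta_x/(\theta_x+\lambda V)$. Replacing $\lambda V$ by $\Lambda'$ changes each term by at most $|\log(V/n')|$. It changes the normalized sum by $O_p(dL/n)=o_p(1)$. By Chebyshev's inequality,
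$$d^{-1/2}\sum_{x\in G}f_\lambda(x)=\pm\sqrt d\,\Delta+O_p(1),$$
where
$$\Delta=-\mathbb E\frac{\theta\varphi(\theta)}{\theta+\Lambda'}=\Lambda'\int_0^\infty e^{-\Lambda't}F(t)\,dt-F(0).$$
The integrand is positive. Restrict the integral to $[t_*,t_*+1/\Lambda']$, with $t_*=\sqrt{a/\Lambda'}$. This gives
$$\Delta\ge\frac{\exp(-2\sqrt{a\Lambda'}-1)}{1+L(t_*+1)}-e^{-aL}\ge d^{-2\sqrt c-o(1)},$$
which proves (ii).

**4. Regularity.** With probability tending to one, $\max_x\theta_x\le2L^2$, $V\ge n$, and $\sum_x\theta_x\le V/2$. These give the first two claims in (iii).

Next, $\mathbb P(\theta<1.1\Lambda)\le1.1\Lambda/L$ and $\mathbb P(1.1\Lambda\le\theta\le1.9\Lambda)\ge0.7\Lambda/L$. Also $d\Lambda/L\to\infty$ and $V/n\to1$ in probability. With probability tending to one, $G$ therefore has at most twice as many cells with $p_x<\lambda$ as cells with $p_x\in[\lambda,2\lambda]$. On this event,
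$$\sum_{x\in G}\frac1{p_x+\lambda}\le7\sum_{x\in G:\,p_x\ge\lambda}\frac1{p_x+\lambda}\le14\sum_{x\in G}\frac{p_x}{(p_x+\lambda)^2}.\qquad\square$$

**Proof of Theorem 1.** Choose $c'\in(c,1/16)$ and $\gamma'$ with $\gamma<\gamma'<\frac12-2\sqrt{c'}$. Let $d=\lfloor D/\log^2D\rfloor$. Let $G$ consist of $d$ of the nearly orthogonal points, and let $Q$ be a point mass at another one. Apply Proposition A.1 with $(c',\gamma')$, and let $\mathcal P$ consist of the distributions of that form which satisfy (ii) and (iii). The claims are invariant to rescaling $u$, so take $u=d^{-1/2}\sum_{x\in G}k_x$. Then $\tau(u)\le\|u\|\le2$.

We now pass from the indicator kernel to $k$. Let $K$ be the kernel matrix of the $d+1$ points, and let $\mathsf P=\operatorname{diag}(p_x)$. The vectors of values at these points are
$$f_\lambda=\mu-\lambda(K\mathsf P+\lambda)^{-1}\mu,\qquad \sqrt d\,\psi=(K\mathsf P+\lambda)^{-1}K1_G .$$
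In the $\ell^\infty$ operator norm, $\|(K-I)\mathsf P\|\le n^{-3}$ and $\|(\mathsf P+\lambda)^{-1}\|\le n$. By a Neumann series, $(K\mathsf P+\lambda)^{-1}$ is within $2/n$ of $(\mathsf P+\lambda)^{-1}$. Moreover, $K1_G=1_G+O(n^{-2})$. Both displayed vectors are thus within $O(1/n)$, entrywise, of their values for the indicator kernel.

For large $n$, it follows that $|\xi|\le3$ and that, under $\Pi_\pm$,
$$\pm\langle u,f_\lambda\rangle\ge2D^\gamma\ge D^\gamma\tau(u).$$
We have $n\tau^2(u)=d^{-1/2}\sum_G\psi(x)$ and $n\sigma^2(u)\ge\sum_Gp_x\psi(x)^2$. Hence (iii) gives $\tau^2(u)\le\{14+o(1)\}\sigma^2(u)$. Finally, $T$ has rank at most $d+1\le D$. This proves (a).

By (i), the sign of any estimator is wrong with average probability at least $\frac12-o(1)$ under the two mixtures. This proves (b).

Under the mixture for $\Pi_+$, a valid interval meets $[2D^\gamma,\infty)$ with probability at least $1-\alpha$. By (i), it also meets $(-\infty,-2D^\gamma]$ with probability at least $1-\alpha-o(1)$. This proves (c). $\square$

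**Proof of Corollary 2(b).** Apply Proposition A.1 with $d=\lfloor n^{1/\beta}/\log^2n\rfloor$ and with $Q$ having masses proportional to $s^{-\beta}$, $s\ge1$. Its conditions hold because $\log d\sim\beta^{-1}\log n$. By (iii), $p_x\le2d^{-\beta}$ on $G$. For every $t>0$, the group thus contributes at most $(2/t)^{1/\beta}$ eigenvalues above $t$. Hence $\nu_s(T)\asymp s^{-\beta}$. The other claims follow as in Theorem 1, with $K=I$. $\square$

## B The limit of KRR

**Notation.** Write $k_i=k_{X_i}$, $A_i=k_i\otimes k_i$, $\tilde A_i=A_i-T$, and $\hat T=\mathbb E_nA$. Since $A_i^2\preceq A_i$,
$$\mathbb E\tilde A_i^2\preceq T-T^2.\tag{3}$$

The next lemma also controls the starting value in Algorithm 1. Its leave one out trace bound follows Mourtada and Rosasco (2022).

**Lemma B.1.** Under Assumption 1 with $\Lambda\ge1$, $\ \mathbb E\|\hat f-f_\lambda\|^2\le6M^2D/\Lambda$.

*Proof.* Let $\Omega=(\sum_jA_j+\Lambda)^{-1}$, and let $\Omega_i$ be the same operator with $A_i$ omitted. Then $\delta=\hat f-f_\lambda=\Omega\sum_j\zeta_j$. Define
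$$\mathcal E=\sum_i\delta(X_i)^2+\Lambda\|\delta\|^2=\sum_i\langle\zeta_i,\delta\rangle .$$
We have
$$\delta=\Omega_i\sum_{j\ne i}\zeta_j+\Omega_i\{\zeta_i-\delta(X_i)k_i\},$$
and the first term is independent of $\zeta_i$. Put $v=\sum_i\mathbb E\langle\zeta_i,\Omega_i\zeta_i\rangle$. Since $\langle k_i,\Omega_ik_i\rangle\le1$, the Cauchy–Schwarz inequality gives $\mathbb E\mathcal E\le v+\sqrt{v\,\mathbb E\mathcal E}$. Hence $\mathbb E\mathcal E\le3v$.

Using $\mathbb E(\zeta\otimes\zeta)\preceq M^2T$, then the Sherman–Morrison formula, and then concavity of $T\mapsto\operatorname{tr}\{T(T+\lambda)^{-1}\}$, we obtain
$$v\le M^2\sum_i\mathbb E\langle k_i,\Omega_ik_i\rangle\le2M^2\,\mathbb E\operatorname{tr}\{\hat T(\hat T+\lambda)^{-1}\}\le2M^2D.\qquad\square$$

**Proof of Proposition 1.** For (a), the normal equations give
$$\langle u,\hat f-f_\lambda-\mathbb E_nU\rangle=-\langle(\hat T-T)\psi,\hat f-f_\lambda\rangle .$$
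By (2) and (3), $\mathbb E\|(\hat T-T)\psi\|^2\le\tau^2(u)$. Apply the Cauchy–Schwarz inequality and Lemma B.1.

For (b), let $G=\{x:\lambda\le p_x\le2\lambda\}$, so that $d=|G|\asymp\lambda^{-1/\beta}\gg\Lambda$. Take $u=d^{-1/2}\sum_Gk_x$, for which $\tau(u)\asymp\Lambda^{-1/2}$. Let $N_x$ be the cell count and $\theta_x=np_x$. For $x\in G$,
$$f_\lambda(x)-\mathbb E\hat f(x)=\frac\Lambda{(\theta_x+\Lambda)^2}\,\mathbb E\frac{(N_x-\theta_x)^2}{N_x+\Lambda}\ge\frac{\Lambda(\mathbb E|N_x-\theta_x|)^2}{(\theta_x+\Lambda)^3}\gtrsim\frac1\Lambda .$$
The bias of $\langle u,\hat f\rangle$ therefore has magnitude at least of order $\sqrt d/\Lambda\gg\Lambda^{-1/2}$.

Replacing one observation changes $\langle u,\hat f\rangle$ by $O(d^{-1/2}\Lambda^{-1})$, and only if the old or new regressor lies in $G$. The Efron–Stein inequality bounds the variance by $O(1/\Lambda)$. Coverage tends to zero by Chebyshev's inequality.

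Finally, the fitted residuals are bounded by $2$. The bootstrap variance estimate for $\langle u,\hat f\rangle$ is thus at most $4d^{-1}\sum_GN_x/(N_x+\Lambda)^2\le1/\Lambda$. The bootstrap interval has length $O\{\tau(u)\}$. $\square$

## C Upper bound

**Overview.** We expand one pass according to the number $j$ of observations in each term. Stability of the recursion gives a bound that decays geometrically in $j$ but is too large for small $j$. Averaging over orderings gives a bound that is small for $j\ll\Lambda$ but diverges for large $j$. We use each bound in its own range.

**Notation.** Constants may depend on $z$. Write $\tau=\tau(u)$, $R=I-zT_\lambda$, $\rho=1-z\lambda$, and $t_0=m-\ell+1$. A bar denotes the average over $t_0\le t\le m$. The hypotheses give $1/\lambda\le\ell\le2/\lambda$, $m\ge n/2$, and $\rho^{t_0-1}\lesssim e^{-z\Lambda}$.

By (3), if $y$ is independent of observation $t$, then
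$$\mathbb E(y\otimes y)\preceq bI\quad\Longrightarrow\quad\mathbb E(\tilde A_ty\otimes\tilde A_ty)\preceq b(T-T^2).\tag{4}$$

**Lemma C.1 (Spectral bounds).** There is a constant $\kappa\in[\frac12,1)$, depending only on $z$, such that:

(i) $\|R\|\le\rho$ and $\|\rho I-zA_t\|\le\rho$;

(ii) $z^2(I-R^2)^{-1}T\preceq CI$ and $z^2(I-R^2)^{-1}(T-T^2)\preceq\kappa I$;

(iii) $\sum_{s\ge0}z\|R^sT^{1/2}\|\le C\lambda^{-1/2}$.

*Proof.* The condition on $\lambda$ gives $z\le2\rho$, which proves (i). It also gives $2-z-z\lambda\ge c_z$, where $c_z=(2-z)/2$.

Let $\nu\in[0,1]$ be an eigenvalue of $T$, and let $R_\nu=1-z(\nu+\lambda)$. Then
$$1-R_\nu^2\ge z\nu\{c_z+z(1-\nu)\}.$$
This proves (ii), with $\kappa=2/(2+c_z)$.

If $R_\nu\ge0$, then $R_\nu^s\sqrt\nu\le e^{-\lambda s}\min(1,s^{-1/2})$. If $R_\nu<0$, then $|R_\nu|^s\sqrt\nu\le(1-c_z)^s$. Summing both bounds over $s$ proves (iii). $\square$

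**Lemma C.2 (Averaged recursion).** Let $y_0=0$ and $y_t=Ry_{t-1}+z\eta_t$, where the $\eta_t$ are martingale differences with $\mathbb E(\eta_t\otimes\eta_t)\preceq b_tT$. Then
$$\mathbb E\langle u,\bar y\rangle^2\le4\lambda\Lambda\tau^2\sum_{s=1}^mb_s\rho^{2(t_0-s)_+}\le12\Lambda\tau^2\max_sb_s .$$

*Proof.* Since $I-R=zT_\lambda$, summing a geometric series gives
$$\langle u,\bar y\rangle=\frac1\ell\sum_{s=1}^m\big\langle(R^{(t_0-s)_+}-R^{m+1-s})\psi,\eta_s\big\rangle .$$
The terms are uncorrelated, $R$ commutes with $T$, and $\langle\psi,T\psi\rangle\le n\tau^2$. This gives the first inequality. The second follows from $\sum_s\rho^{2(t_0-s)_+}\le\ell+1/\lambda$. $\square$

**Proof of Theorem 2.** Within one pass, the reordered observations are i.i.d. and independent of $g_0$. The error $\delta_t=g_t-f_\lambda$ satisfies
$$\delta_t=(\rho I-zA_t)\delta_{t-1}+z\zeta_t=R\delta_{t-1}+z(\zeta_t-\tilde A_t\delta_{t-1}).$$
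Thus $\delta_t=\sum_{j=0}^m\delta_t^{(j)}$, where $\delta^{(0)}_0=\delta_0$, the other components start at zero, and
$$\begin{aligned}
\delta_t^{(0)}&=(\rho I-zA_t)\delta^{(0)}_{t-1},\\
\delta_t^{(1)}&=R\delta_{t-1}^{(1)}+z\zeta_t,\\
\delta_t^{(j)}&=R\delta_{t-1}^{(j)}-z\tilde A_t\delta_{t-1}^{(j-1)}\qquad(j\ge2).
\end{aligned}$$
For $j\ge1$, the component $\delta_t^{(j)}$ is a sum of terms that each involve $j$ distinct observations. Each term has mean zero in any one of these observations given the others. Components of different orders $j\ge1$ are therefore uncorrelated. This remains true after applying $\mathcal S$, the average over all $m!$ orderings.

**1. The starting value.** Lemma B.1, applied to $\ell$ observations, gives $\mathbb E\|\delta_0\|^2\le6M^2D$. Lemma C.1(i) gives $\|\delta_t^{(0)}\|\le\rho^t\|\delta_0\|$.

Write $\delta_t^{(0)}=R^t\delta_0+y_t$. By (4), Lemma C.2 applies to $y_t$ with $\eta_t=-\tilde A_t\delta^{(0)}_{t-1}$ and $b_t=6M^2D\rho^{2(t-1)}$. Each summand in that lemma is at most $6M^2D\rho^{2(t_0-1)}$. The average of $\langle u,R^t\delta_0\rangle$ equals
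$$(z\ell)^{-1}\langle\psi,(R^{t_0}-R^{m+1})\delta_0\rangle,$$
whose square is at most $4\Lambda\tau^2\rho^{2t_0}\|\delta_0\|^2$ by (2). Together these give
$$\mathbb E\langle u,\bar\delta^{(0)}\rangle^2\lesssim M^2\tau^2\Lambda^2De^{-2z\Lambda}.\tag{5}$$
By convexity, the same bound holds for the average over $B$ passes.

**2. A geometric bound.** The covariance of $\delta_t^{(1)}$ is at most $M^2z^2(I-R^2)^{-1}T$. By induction, using (4) and Lemma C.1(ii),
$$\mathbb E(\delta_t^{(j)}\otimes\delta_t^{(j)})\preceq CM^2\kappa^{j-1}I\qquad(j\ge1).$$
Jensen's inequality, (4), and Lemma C.2 then give
$$\mathbb E\langle u,\mathcal S\bar\delta^{(j)}\rangle^2\le\mathbb E\langle u,\bar\delta^{(j)}\rangle^2\lesssim M^2\tau^2\Lambda\kappa^j\qquad(j\ge1).\tag{6}$$

**3. A U-statistic bound.** Unrolling the recursion shows that $\mathcal S\delta_t^{(j)}$ is the average, over ordered $j$-tuples of distinct observations, of the kernel
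$$h_{t,j}=(-1)^{j-1}z^j\sum_{s_1+\dots+s_j\le t-j}R^{s_j}\tilde A_jR^{s_{j-1}}\cdots\tilde A_2R^{s_1}\zeta_1 .$$
Fix the nonnegative integers $s_1,\dots,s_{j-1}$. By repeated use of (4), the vector to the right of $R^{s_j}$ has covariance at most
$$M^2\prod_{i<j}\|R^{s_i}T^{1/2}\|^2\cdot T .$$
The sum of $zR^{s_j}$ over the permitted $s_j$ equals $(I-R^N)T_\lambda^{-1}$ for some $N\ge0$, and $\|I-R^N\|\le2$. Minkowski's inequality in the other indices and Lemma C.1(iii) yield
$$\mathbb E\langle u,h_{t,j}\rangle^2\le4M^2n\tau^2(C^2/\lambda)^{j-1}.$$
The second moment of a completely degenerate U-statistic is at most that of its kernel divided by $\binom mj$. Since $\binom mj\ge(n/2j)^j$, setting $C_1=2C^2$ gives
$$\mathbb E\langle u,\mathcal S\bar\delta^{(j)}\rangle^2\le8M^2\tau^2\,j\,(C_1j/\Lambda)^{j-1}.\tag{7}$$
Use (7) for $2\le j\le\Lambda/(2C_1)$ and (6) for larger $j$. Then
$$\sum_{j\ge2}\mathbb E\langle u,\mathcal S\bar\delta^{(j)}\rangle^2\lesssim M^2\tau^2\Big\{\frac1\Lambda\sum_{j\ge2}j^22^{-j}+\Lambda\kappa^{\Lambda/(2C_1)}\Big\}\lesssim\frac{M^2\tau^2}\Lambda.\tag{8}$$

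**4. The linear term.** We have $\mathcal S\delta_t^{(1)}=(I-R^t)\mathbb E_mU$, where $\mathbb E_m$ averages over the $m$ observations used in the passes. For $t\ge t_0$,
$$\mathbb E\langle u,R^t\mathbb E_mU\rangle^2\le2M^2\tau^2\rho^{2t_0},\qquad\mathbb E\langle u,\mathbb E_mU-\mathbb E_nU\rangle^2=\sigma^2(u)\,\frac\ell m .$$
Both are $O(M^2\tau^2/\Lambda)$.

**5. Finitely many passes.** Given the data, the $B$ copies of $\sum_{j\ge1}\bar\delta^{(j)}$ are i.i.d. with mean $\sum_{j\ge1}\mathcal S\bar\delta^{(j)}$. By (6) and orthogonality, using their average in place of this mean contributes mean square $O(M^2\tau^2\Lambda/B)$.

Combining this with (5), (8), and step 4 proves the theorem. $\square$

**Proof of Corollaries 1 and 2(a).** Since $D\le e^{\Lambda/c}$ and $2z>1/c$, the factor in braces in Theorem 2 tends to zero. This remains true after removing $n_1=o(n)$ observations, which changes $\langle u,\mathbb E_nU\rangle$ by $o_p(\tau)$. Hence $\check f$ is asymptotically linear. Taking $u=k_x$ and using (1) also gives
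$$\sup_{x\in S}\mathbb E\{\check f(x)-f_\lambda(x)\}^2\to0.\tag{9}$$
The rest of the proof uses only these two properties of $\check f$.

For nondegenerate $u$, put $V_i=\psi(X_i)\xi_i/\{\sqrt n\sigma(u)\}$. This variable has variance one and bounded second moment. By (2), $|V_i|\lesssim\lambda^{-1/2}=o(\sqrt{n_1})$. The vectors of these variables for $u_1,\dots,u_J$ therefore satisfy Lindeberg's condition. By Chebyshev's inequality, their empirical covariance on the held out sample is consistent.

Let $\hat\psi=(\hat T_1+\lambda)^{-1}u$. The bootstrap covariance is the empirical covariance of the variables $\hat\psi(X_i)\{Y_i-\check f(X_i)\}$. These differ from $\psi(X_i)\xi_i$ by
$$(\hat\psi-\psi)(X_i)\,\xi_i-\hat\psi(X_i)\,(\check f-f_\lambda)(X_i).$$
Since $\hat\psi-\psi=(\hat T_1+\lambda)^{-1}(T-\hat T_1)\psi$, (2) and (3) give
$$\mathbb E\,\mathbb E_{n_1}(\hat\psi-\psi)^2\le\lambda^{-1}\mathbb E\|(T-\hat T_1)\psi\|^2\le\frac{n\tau^2}{n_1\lambda}=o(n\tau^2).$$
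This controls the first term. For the second, condition on the held out sample, which is independent of $\check f$, and apply (9). Its expected empirical second moment is also $o(n\tau^2)$.

Thus $\hat\sigma_j/\sigma(u_j)\to1$ in probability, and the bootstrap correlation matrix is consistent. Along any subsequence on which the true correlation matrix converges, the studentized maximum and its bootstrap version have the same limit $\max_j|Z_j|$, for a centered Gaussian vector $Z$ with unit variances. Its distribution function is continuous and strictly increasing on $[0,\infty)$. Coverage therefore tends to $1-\alpha$.

Corollary 2(a) follows from $\log D\le\beta^{-1}\log n+O(1)$. $\square$

## D Categorical data

**Notation.** Let $\mathcal L_j$ be the Laguerre polynomials, and let $I_0(t)=J_0(it)$, which satisfies $\log I_0(t)\sim t$ as $t\to\infty$. We use two classical facts (Szegő, 1975, equations 5.1.16 and 7.21.3). For $a\ge0$ and complex $t$,
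$$\sum_{j\ge0}\mathcal L_j(a)\frac{t^j}{j!}=e^tJ_0(2\sqrt{at}),\qquad|\mathcal L_j(a)|\le e^{a/2}.\tag{10}$$

Put $n'=n-n^{2/3}$. In this appendix only, $\Lambda$ and $\tau$ are defined with $n'$ in place of $n$. This changes them by factors $1+o(1)$.

**The estimator.** Set $a=\log D$, $\Gamma=I_0\{2\sqrt{a(\Lambda-1)}\}$, and
$$w(j)=\frac{(1-1/\Lambda)^j\mathcal L_j(a)}{e\,\Gamma}.$$
Define $h$ by $h(-1)=0$ and
$$j\,h(j-1)+\Lambda h(j)=1-w(j),\qquad j\ge0.\tag{11}$$
Draw $N\sim\text{Poisson}(n')$. If $N>n$, set $f^\dagger=0$. Otherwise, let $N_x$ and $Z_x$ be the count and the sum of outcomes in cell $x$ among the first $N$ observations, and set
$$f^\dagger(x)=Z_x\,h(N_x-1).$$
Since $\mathbb P(N>n)\to0$, we analyze the version that draws on an infinite sample. Its cells are independent, and $N_x$ is Poisson with mean $\theta_x=n'p_x$.

By (10), the entire function $\mathfrak m(\theta)=e^{-\theta}\sum_jw(j)\theta^j/j!$ equals
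$$\mathfrak m(\theta)=\Gamma^{-1}e^{-1-\theta/\Lambda}J_0\{2\sqrt{a(1-1/\Lambda)\theta}\}.$$
In particular, $\mathfrak m(-\Lambda)=1$, and $|\mathfrak m(\theta)|\le e^{-\theta/\Lambda}/\Gamma$ for $\theta\ge0$.

**Lemma D.1 (Comparison with the ridge weights).** Let $\epsilon=e^{-\Lambda}+\sqrt D/\Gamma$. For $j\ge1$,
$$\Big|h(j-1)-\frac1{j+\Lambda}\Big|\lesssim\frac{1+\epsilon\Lambda^2}{(j+\Lambda)^2}.$$

*Proof.* Let $h_0(j)=\int_0^1e^{-\Lambda t}(1-t)^j\,dt$. Integration by parts shows that $h_0$ solves (11) with right side $1-e^{-\Lambda}1\{j=0\}$. This recursion and the monotonicity of $h_0$ give
$$(j+1+\Lambda)^{-1}\le h_0(j)\le(j+\Lambda)^{-1}.$$

The difference $g=h-h_0$ solves (11) with right side $b(j)=e^{-\Lambda}1\{j=0\}-w(j)$. By (10), $|b(j)|\le\epsilon e^{-j/\Lambda}$. Put $\pi_j=(-\Lambda)^j/j!$. The identity $\mathfrak m(-\Lambda)=1$ says that $\sum_j\pi_jb(j)=0$. Multiplying the recursion by $\pi_j$ and telescoping gives
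$$\Lambda\pi_jg(j)=\sum_{i\le j}\pi_ib(i)=-\sum_{i>j}\pi_ib(i).$$
Use the first sum when $j\le\Lambda$ and the second when $j>\Lambda$. In either case $|\pi_i|\le|\pi_j|$ throughout the sum. Hence
$$|g(j)|\le6\epsilon e^{-j/\Lambda}\lesssim\frac{\epsilon\Lambda^2}{(j+1+\Lambda)^2}.\qquad\square$$

**Proof of Theorem 3.** Let $W_x=Z_x-(N_x+\Lambda)f_\lambda(x)$, which has mean zero. The remainder in cell $x$ is
$$\begin{aligned}
r_x&=f^\dagger(x)-f_\lambda(x)-\frac{W_x}{\theta_x+\Lambda}\\
&=Z_x\Big\{h(N_x-1)-\frac1{N_x+\Lambda}\Big\}+\frac{W_x(\theta_x-N_x)}{(N_x+\Lambda)(\theta_x+\Lambda)}.
\end{aligned}$$
Note that $\tau^2=\sum_xu_x^2/(\theta_x+\Lambda)$.

**1. Variance.** Both $W_x$ and $N_x-\theta_x$ are centered compound Poisson variables with bounded jumps. Their $L^6$ norms are $O\{(\theta_x+\Lambda)^{1/2}\}$. The Poisson lower tail bound gives $\|(N_x+\Lambda)^{-1}\|_{L^6}\lesssim(\theta_x+\Lambda)^{-1}$. Since $|Z_x|\le MN_x$, Hölder's inequality and Lemma D.1 give
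$$\|r_x\|_{L^2}\lesssim\frac{1+\epsilon\Lambda^2}{\theta_x+\Lambda}.\tag{12}$$
By independence across cells, $\operatorname{Var}(\sum_xu_xr_x)\lesssim\tau^2(\Lambda^{-1}+\Lambda^3D/\Gamma^2)$.

**2. Bias.** The function $h$ is bounded by Lemma D.1, and $\mathbb E\{N_xh(N_x-1)\}=\theta_x\mathbb Eh(N_x)$. Taking expectations in (11) gives $(\theta_x+\Lambda)\mathbb Eh(N_x)=1-\mathfrak m(\theta_x)$. Hence $\mathbb Er_x=-f_\lambda(x)\mathfrak m(\theta_x)$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_xu_x\mathbb Er_x\Big)^2\le\frac{M^2\tau^2}{\Gamma^2}\sum_x\frac{\theta_x}{\theta_x+\Lambda}\,\theta_xe^{-2\theta_x/\Lambda}\le\frac{M^2\tau^2\Lambda D}{\Gamma^2}.$$

**3. The linear term.** We have
$$\sum_x\frac{u_xW_x}{\theta_x+\Lambda}=\frac1{n'}\sum_{i\le N}\langle u,U_i\rangle+\Big(\frac N{n'}-1\Big)\lambda\langle\psi,f_\lambda\rangle .$$
The first term equals $\langle u,\mathbb E_nU\rangle+o_p(\tau)$, because $N$ is independent of the data and $N/n\to1$ in probability. By (2) and $\|f_\lambda\|^2\le M^2D$, the second term is $O_p(\tau\sqrt{\lambda D})=o_p(\tau)$.

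**4. Conclusion.** We have $\log\Gamma\sim2\sqrt{\Lambda\log D}$ and $\log\Lambda=o(\sqrt{\Lambda\log D})$. The preceding steps give
$$\langle u,f^\dagger-f_\lambda-\mathbb E_nU\rangle=o_p(\tau)+O_p\Big(\tau\sqrt D\,e^{-\{2-o(1)\}\sqrt{\Lambda\log D}}\Big).$$

If $\Lambda/\log D\to c\in(0,1/16)$, the last term is $O_p(\tau D^{1/2-2\sqrt c+o(1)})$. Together with (1), this proves (b).

If $n\lambda\ge c\log D$ with $c>1/16$, then $\frac12\log D\le\{(2\sqrt c)^{-1}+o(1)\}\sqrt{\Lambda\log D}$, and $(2\sqrt c)^{-1}<2$. The last term is then $o_p(\tau)$, so $f^\dagger$ is asymptotically linear. In this case $\epsilon\Lambda^2\to0$. Property (9) follows from (12), from $\mathbb EW_x^2\le M^2\theta_x$, and from the bound $|f_\lambda|\le M$ on the event $N>n$. The proof of Corollary 1 now applies and gives (a). $\square$
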